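# Counterfeit Coordination: The Sample Complexity of Separating Residual Factors from Monotone Latent Progression

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-sectional progression models explain dependence among biomarkers by a monotone mean trajectory along a latent stage and by residual factors around it, called coordination. We ask how many subjects are needed to detect coordination when the trajectory is unknown. Let $K$ factors of strength $\lambda\to0$ act around a spline trajectory, in Gaussian noise of known covariance. Against coordination-free explanations with $\beta$ bounded derivatives, the required sample size is $\exp\{(1+o(1))\log^2(1/\lambda)/(2\beta)\}$. Against all monotone explanations it is $\exp\{\Theta(\lambda^{-1/(2K+3)}\log(1/\lambda))\}$, provided the stage density is positive at the origin. The lower bounds come from oscillating but monotone trajectories that reproduce the moments of the factors. The upper bounds come from a moment test that does not know the loadings, the activations or the interior of the trajectory.

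## 1 Introduction

Two biomarkers can be correlated in a cohort because both advance with disease stage, or because they vary together among subjects at the same stage. The ELPAC model of Ding et al. [1] separates these sources. It assigns the first to a monotone trajectory anchored at its endpoints, and the second to Gaussian factors with stage-varying activations. For example, if amyloid and tau rise together, a factor with opposite loadings on them says that some subjects are ahead in amyloid and others in tau. A rival account has no factor at all: everyone follows one fine staircase on which amyloid and tau take turns to rise.

Both accounts are monotone and share their endpoints, and the stage that would distinguish them is unobserved. How many snapshots does it take to rule out every such staircase? If the trajectory and the stage distribution were known, second moments would detect factors of variance $\lambda$ with $O(\lambda^{-2})$ subjects. Any further cost is the price of not knowing the progression.

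Earlier work treats neighboring questions. The main theorem of [1] assumes that the within-stage covariance is already identified. Exact identifiability of scalar Gaussian mixtures along curves was claimed by Bruni and Koch [2], and refuted and reanalyzed by Nguyen and Nguyen [3]. Singular deconvolution recovers a noisy curve at logarithmic rates [4, 5]. The sharp Orlicz–Wasserstein resolution for compactly supported Gaussian mixtures is $(\log\log n/\log n)^{1/2}$, with faster rates for isolated atoms and remote mass [6]. Dimension estimation has been studied by deconvolution [7], and without noise through space-filling curves by Kim, Rinaldo and Wasserman [8], who leave the noisy extension open. To our knowledge, the smallest detectable thickening of an unknown noisy curve has not been determined. We find that it lies well below the resolution of these global recovery results.

Our tools also have precedents. Oscillating curves appear in the lower bound of [4]. Moment matching and unbiased moment estimation follow [9], and positive quadrature by duality follows [10]. The two obstructions behind our upper bounds are relatives of the length bounds for design curves [11] and of Bernstein's obstruction to equal-weight quadrature (see [12]).

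We make three contributions:

- For smooth monotone explanations, we find the detection boundary $\lambda=\exp\{-(1+o(1))\sqrt{2\beta\log n}\}$, including its constant (Theorem 1).
- Under monotonicity alone, with positive stage density at the origin, we find the boundary $\lambda\asymp(\log\log n/\log n)^{2K+3}$, which depends on the number of factors (Theorem 2).
- We show that both lower bounds survive subtype labels and anchor groups with logit-normal stages (Corollary 1).

## 2 Method

**Table 1: Notation.**

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $S$; $p$ | stage; its density | $R$; $K$ | numbers of biomarkers, factors |
| $\theta$; $\vartheta$ | true and rival trajectories | $A$; $\nu(s)$ | loadings; activations |
| $\lambda=\sigma^2$ | coordination strength | $\Sigma_0$ | background covariance |
| $\mathcal M_\beta$ | coordination-free class | $n_\beta(\lambda)$ | sample complexity |

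### 2.1 Observation model

A snapshot is $Y=X+\eta\in\mathbb R^R$, where

$$
X=x(S,z),\qquad x(s,z)=\theta(s)+\sigma A\,G(s)z,\qquad G(s)=\operatorname{diag}(\nu(s))^{1/2}. \tag{1}
$$

Here $S\sim p$ on $[0,1]$, $z\sim\mathcal N(0,I_K)$ and $\eta\sim\mathcal N(0,\Sigma_0)$ are independent, $K\ge1$, and $\Sigma_0\succ0$ is known. The within-stage covariance is $\Sigma_0+\lambda A\operatorname{diag}(\nu(s))A^\top$. Diagonal $\Sigma_0$ gives the covariance of one ELPAC subtype, and general $\Sigma_0$ also allows static factors.

We normalize $\theta(0)=0$ and $\nu(0)=\mathbf 1$, orient every biomarker upward, and assume three conditions.

**(A1) Spline progression.** The functions $\theta$ and $\nu$ are continuous. The interval $[0,1]$ splits into finitely many closed shells, on each of which $\theta$ is polynomial and every $\nu_k$ is positive and real-analytic. All $\theta_r'\ge0$, and $\theta_r'$ is bounded away from zero whenever row $r$ of $A$ is nonzero.

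**(A2) Stage density.** The density $p$ is bounded, positive and $C^1$ on $(0,1)$, and monotone near each end. Uniform and logit-normal densities qualify.

**(A3) Transversality.** Some polynomial map $Q:\mathbb R^R\to\mathbb R^K$ vanishes on the trajectory and has $DQ(0)A=I_K$.

Condition (A3) is generic for $R\ge K+1$. It holds if $\theta'(0)$ and the columns of $A$ are linearly independent, and the distinct polynomial pieces of the vector $\theta$ have no complex zero except $s=0$ on the first piece (Appendix B.4).

### 2.2 Problem formulation

A *coordination-free explanation* replaces $X$ by $\tilde X=\vartheta(\tilde S)$. The trajectory $\vartheta$ is continuous, coordinatewise nondecreasing, and has the same endpoints as $\theta$. We consider two kinds of null class.

- $\mathcal M_0$ allows every such $\vartheta$ and every law of $\tilde S$.
- For an integer $\beta\ge1$, $\mathcal M_\beta$ requires that $\vartheta^{(\beta-1)}$ be $L$-Lipschitz and that $\tilde S$ have a density between $p/2$ and $2p$.

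Let $n_\beta(\lambda)$ be the least number of independent snapshots for which some test has level $1/4$ over $\mathcal M_\beta$ and power $3/4$ under (1). Everything except $\lambda$ is fixed, and $\lambda\to0$. Constants $c,C>0$ may change between occurrences. They never depend on $\lambda$ or on the member of the null class.

### 2.3 Construction I: counterfeit trajectories

Let $u:\mathbb R\to\mathbb R^K$ have period one, with $u(0)=0$. For an integer $N$, set

$$
\vartheta(s)=x\bigl(s,u(Ns)\bigr). \tag{2}
$$

The phase $Ns \bmod 1$ now plays the role of the factor score. The next lemma lets the phase mimic independence from the stage. Write $\mathcal P_M$ for the right-continuous functions that are polynomial of degree at most $M$ on each shell.

**Lemma 1 (Phase decoupling).** *There is $C_1$ such that, whenever $N\ge2C_1M^2$ and $t\in(0,1)$, the nodes $s_i(t)=(i+t)/N$, $0\le i<N$, carry weights $\omega_i(t)$ with*

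$$
\sum_i\omega_i(t)P(s_i(t))=\int_0^1Pp\quad(P\in\mathcal P_M),\qquad
\left|\frac{N\omega_i(t)}{p(s_i(t))}-1\right|\le\frac{C_1M^2}{N}.
$$

*The weights can be chosen measurable in $t$.*

### 2.4 Construction II: polynomial certificates

For a multi-index $\alpha$, let $\hat\mu_\alpha$ be the sample mean of $\mathbb E_{\eta'}(Y+\mathrm i\eta')^\alpha$, where $\eta'$ is an independent copy of $\eta$. This is unbiased for $\mu_\alpha=\mathbb EX^\alpha$. Give moment sequences the norm $\|\mu\|^2=\sum_\alpha\mu_\alpha^2/(|\alpha|!)^2$.

The variance of $\hat\mu_\alpha$ is at most $(C|\alpha|)^{|\alpha|}/n$. Hence $\mathbb E\|\hat\mu-\mu\|^2\le C_0/n$ under every null model, and under (1) for small $\lambda$, with $C_0$ depending only on $\Sigma_0$ and $\theta(1)$. The *moment test* rejects when $\hat\mu$ is at distance more than $2\sqrt{C_0/n}$ from the set of null moment sequences.

**Lemma 2 (Certificates).** *Suppose that for each null model some polynomial $T$ satisfies $|\mathbb ET(X)-\mathbb ET(\tilde X)|\ge1$, has degree at most $d$, and has absolute coefficient sum at most $B$. Then the moment test has the required level and power once $n\ge C(B\,d!)^2$.*

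*Proof.* Every null moment sequence is at distance at least $1/(B\,d!)$ from the true one. Apply Markov's inequality and the triangle inequality. $\square$

### 2.5 Sample complexity

**Theorem 1 (Smooth explanations).** *Assume (A1)–(A3) and let $\beta\ge1$. Suppose $\nu^{(\beta-1)}$ is Lipschitz and $\theta^{(\beta-1)}$ is Lipschitz with constant less than $L$. Then*

$$
\log n_\beta(\lambda)=\bigl(1+o(1)\bigr)\frac{\log^2(1/\lambda)}{2\beta}.
$$

*The moment test attains this rate.*

For cubic Hermite trajectories with $C^1$ activations, the theorem applies with $\beta=1,2$. The leading constant does not depend on $R$, $K$, $L$ or the trajectory.

*Proof sketch.* **(i)** A distribution with $j$ Gaussian moments must reach radius about $\sqrt{2j}$, where it can place mass of only about $e^{-j}$. **(ii)** A $\beta$-smooth excursion of height $\sigma$ lasts at least a constant times $\sigma^{1/\beta}$. **(iii)** So about $j=\beta^{-1}\log(1/\sigma)$ moments can be counterfeited, and seeing the next ones costs about $\sigma^{-2j}$ samples. The full proof is in Appendix C.

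**Theorem 2 (Monotone explanations).** *Assume (A1)–(A3). For small $\lambda$,*

$$
\log n_0(\lambda)\ge c\,\lambda^{-1/(2K+3)}\log(1/\lambda).
$$

*If $p(0+)>0$, the moment test gives a matching upper bound with $C$ in place of $c$. If $p$ is logit-normal, it gives that upper bound multiplied by $\log^{8/(2K+3)}(1/\lambda)$.*

*Proof sketch.* **(i)** Moments of degree $m$ resolve stages at scale $m^{-2}$ near an endpoint. They also resolve about $m^K$ factor scores, whose images are spaced $\sigma m^{-1/2}$ apart. **(ii)** Visiting all these scores takes length $\sigma m^{K-1/2}$. **(iii)** A monotone curve can do so within one stage cell when $\sigma m^{K-1/2}\lesssim m^{-2}$, and not otherwise. **(iv)** Degree $m$ costs $m^{\Theta(m)}$ samples. The full proof is in Appendix D.

**Corollary 1 (Anchors and labels).** *Let the cohort consist of finitely many labeled strata, each satisfying the hypotheses of the respective theorem with its own stage density. Strata of one subtype share $(\theta,A,\nu)$. The null assigns one trajectory to each subtype and one admissible stage law to each stratum. Then both lower bounds hold for the total sample size.*

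*Proof.* The counterfeit trajectories in Appendices C.1 and D.1 depend on $p$ only through constants that must be sufficiently large or small. One trajectory therefore serves all strata of a subtype, and the Kullback–Leibler bounds add over subjects. $\square$

## 3 Discussion

Weak coordination can be distinguished from monotone progression, but no finite order of smoothness makes the cost polynomial in $1/\lambda$. A polynomial guarantee must draw on stronger information, such as a restricted parametric family or subjects of exactly known stage. The proof of Theorem 2 also gives endpoints a role that needs no labels on subjects, since its certificates concentrate on the very earliest stages.

**Limitations.** The results are asymptotic, and the counterfeits oscillate increasingly often, so they do not refute any fitted model in [1]. The upper bounds assume one subtype, a piecewise polynomial truth, known endpoints and known $\Sigma_0$. The lower bounds remain valid when the endpoints and $\Sigma_0$ are unknown. Theorem 2 leaves a logarithmic gap for logit-normal stages. We do not address the computational cost of the test.

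## A Appendix roadmap

| Section | Contents |
|---|---|
| B | Classical facts, a divergence bound, Lemma 1, and condition (A3) |
| C | Lower and upper bounds of Theorem 1 |
| D | Lower and upper bounds of Theorem 2 |

Throughout, $\ell=\log(1/\sigma)$, $\xi(x)=\mathbf 1^\top x$, and $\phi$ is the standard Gaussian density.

## B Shared tools

### B.1 Classical facts

We use the following standard results (see [13, 14]). Here $I$ is an interval of length between $c$ and $1$, and $P$ is a polynomial of degree at most $M\ge1$.

**(F1) Markov–Nikolskii.** We have $\sup_I|P'|\le CM^2\sup_I|P|$ and $\int_I|P'|+\sup_I|P|\le CM^2\int_I|P|$.

**(F2) Bernstein.** On a fixed bounded complex neighborhood of $I$, $|P|\le e^{CM}\sup_I|P|$. A function holomorphic and bounded by one on that neighborhood is within $Ce^{-cM}$, uniformly on $I$, of a polynomial of degree $M$.

**(F3) Landau–Kolmogorov.** In the supremum norm on $I$, $\|f^{(i)}\|\le C(\|f\|+\|f\|^{1-i/\beta}\|f^{(\beta)}\|^{i/\beta})$ for $i\le\beta$.

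**(F4) Hermite polynomials.** Let $H_q$ be orthonormal for $\mathcal N(0,1)$. Its zeros lie in $(-2\sqrt q,2\sqrt q)$, and Cramér's inequality gives $H_q(t)^2\le Ce^{t^2/2}$. For fixed $v>2$, the Plancherel–Rotach formula gives

$$
H_q(v\sqrt q)^2=\exp\{q(v^2/2-J(v))+o(q)\},\qquad J(v)=\int_2^v\sqrt{y^2-4}\,dy.
$$

In particular, $v^2/2-J(v)>2$.

**(F5) Gauss–Hermite quadrature.** The rule on the zeros of $H_{m+1}$ is exact to degree $2m+1$, and a node $t$ has weight $1/\sum_{q\le m}H_q(t)^2$. Since $H_q(t)=\mathbb E(t+\mathrm iZ)^q/\sqrt{q!}$ for standard normal $Z$, we have $\sum_{q\le m}|H_q(t)|^2\le e^{O(m)}$ for complex $t=O(\sqrt m)$.

### B.2 A divergence bound

For a null signal $\tilde X$, put $\bar x=\Sigma_0^{-1/2}(x-\mathbb E\tilde X)$ and $\Psi(x)=(\bar x^{\otimes i}/\sqrt{i!})_{i\ge0}$. This Hilbert-valued function is entire, with $\|\Psi(x)\|=e^{|\bar x|^2/2}$.

In these centered and whitened coordinates, Jensen's inequality bounds the null density of $Y$ below by $c\phi$. The identity $\int\phi(y-a)\phi(y-b)/\phi(y)\,dy=e^{a\cdot b}$ then bounds the $\chi^2$ divergence of (1) from the null by $C\|\mathbb E\Psi(X)-\mathbb E\Psi(\tilde X)\|^2$. Since $\mathrm{KL}\le\chi^2$, Pinsker's inequality shows that any successful test needs

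$$
n\ge c\,\|\mathbb E\Psi(X)-\mathbb E\Psi(\tilde X)\|^{-2}. \tag{3}
$$

### B.3 Proof of Lemma 1

We first show that for $P\in\mathcal P_M$ the total variation of $Pp$ is at most $CM^2\int|P|p$. Where $p$ is bounded below, this follows from (F1), including the jumps between shells.

Suppose instead that $p$ increases from zero on an interval $[0,2b]$ in the first shell. Writing $p(s)=\int_0^sdp$ and applying (F1) on $[a,2b]$ gives

$$
\int_0^b|P'|p+\int_0^b|P|\,dp
\le\int_0^b\Bigl(\int_a^{2b}|P'|+|P(a)|\Bigr)dp(a)
\le CM^2\int_0^{2b}|P|p.
$$

The other end is symmetric.

The Riemann sums of $Pp$ and $|P|p$ at the nodes $s_i$ therefore have error at most $CM^2N^{-1}\int|P|p$. For $C_1$ large and $N\ge2C_1M^2$, it follows that

$$
\Bigl|\int Pp-\frac1N\sum_iP(s_i)p(s_i)\Bigr|\le\frac{C_1M^2}N\cdot\frac1N\sum_i|P(s_i)|p(s_i).
$$

By Hahn–Banach, the error equals $N^{-1}\sum_ie_iP(s_i)p(s_i)$ for some vector with $|e_i|\le C_1M^2/N$. Set $\omega_i=(1+e_i)p(s_i)/N$. Choosing the admissible vector of least Euclidean norm makes the weights measurable in $t$. $\square$

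### B.4 The sufficient condition for (A3)

Let $\gamma$ be the first polynomial piece, of degree $d$. Its coordinates generate the ideal $(s)$, and $\mathbb R[s]$ is a finite module over $\mathbb R[\gamma]$. Nakayama's lemma, applied to $\mathbb R[s]/\mathbb R[\gamma]$, gives polynomials $f,g$ with $f(0)=1$, $g(0)=0$ and $sf(\gamma(s))=g(\gamma(s))$.

Choose linear forms $l_k$ that are dual to the columns of $A$ and vanish on $\gamma'(0)$. Write $l_k(\gamma(s))=\sum_{i=2}^dc_is^i$. Then $f^dl_k-\sum_ic_ig^if^{d-i}$ vanishes on $\gamma$ and has differential $l_k$ at the origin.

The coordinates of each other piece generate the unit ideal. The same lemma gives a polynomial that vanishes on that piece and equals one at the origin. Multiplying by these polynomials yields $Q_k$. $\square$

## C Proof of Theorem 1

Fix a small $\varepsilon>0$. Constants may depend on it unless called absolute.

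### C.1 Lower bound

**Step 1 (a Gaussian grid).** Let $P$ be a polynomial on $\mathbb R^K$ of degree at most $j$, with $j$ large, and put $f=P\phi$. Then $f$ is a combination of eigenfunctions of $-\Delta+|z|^2$ with eigenvalues at most $2j+K$, so

$$
\|\nabla f\|_2^2+\||z|f\|_2^2\le(2j+K)\|f\|_2^2.
$$

The functions $z_kf$ and $\partial_kf$ have the same form, with degree $j+1$. Iterating bounds both $\|\nabla^if\|_2^2$ and $\||z|^if\|_2^2$ by $(2j+2i+K)^i\|f\|_2^2$. Sobolev's inequality and $\|f\|_2^2\le\|f\|_1\|f\|_\infty$ then give

$$
\|f\|_2+\|f\|_\infty+\|\nabla f\|_\infty\le j^C\|f\|_1. \tag{4}
$$

Put $b^2=2(1+3\varepsilon)j$. Cauchy–Schwarz with the weight $|z|^i$, $i=\lfloor\varepsilon j\rfloor$, gives $\int_{|z|>b}|f|\le e^{-cj}\|f\|_1$.

Let $z_\alpha$ range over the points of $\delta\mathbb Z^K$ in the ball of radius $b+1$, where $\delta=j^{-C'}$ and $C'$ is large. By (4), the Riemann sums of $f$ and $|f|$ over this grid have error $o(\|f\|_1)$, uniformly in $P$.

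**Step 2 (a smooth tour).** Let $u$ start and end at zero and visit all the $z_\alpha$. It rests at $z_\alpha$ for time $\kappa\delta^K\phi(z_\alpha)$. It travels between successive points along segments, each in time $\tau=e^{-(1+4\varepsilon)j}$, using a fixed smooth profile that is flat at both ends. The factor $\kappa=1+o(1)$ makes the period one. Then

$$
\|u^{(i)}\|_\infty\le C\sqrt j\,\tau^{-i}\qquad(0\le i\le\beta).
$$

The travel intervals contribute at most $j^C\tau e^{(b+1)^2/2}\|f\|_\infty=o(\|f\|_1)$ to $\int_0^1|P(u)|$. Therefore

$$
\Bigl|\mathbb EP(z)-\int_0^1P(u)\Bigr|\le o(1)\int_0^1|P(u)|.
$$

Hahn–Banach in $L^1(0,1)$ gives a density $\rho$, uniformly $1+o(1)$, such that $u(t)$ with $t\sim\rho$ has exactly the moments of $z$ through degree $j$.

**Step 3 (membership in the null class).** Take

$$
j=\Bigl\lfloor\frac{\ell}{\beta(1+5\varepsilon)}\Bigr\rfloor,\qquad M=\lceil\ell^3\rceil,\qquad N=M^3,
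$$

and define $\vartheta$ by (2). The derivatives of $\vartheta-\theta$ through order $\beta$ are at most $\sigma\ell^C\tau^{-\beta}=o(1)$. So $\vartheta$ meets the smoothness bound and is monotone by (A1). Its endpoints are those of $\theta$.

Draw $t\sim\rho$, and then set $\tilde S=s_i(t)$ with probability $\omega_i(t)$. By Lemma 1, $\tilde S$ has density $(1+o(1))p$. This defines a member of $\mathcal M_\beta$, with $\tilde X=x(\tilde S,u(t))$.

**Step 4 (closeness).** For fixed $t$, the map $s\mapsto\Psi(x(s,u(t)))$ is holomorphic and bounded on a fixed neighborhood of each shell. Lemma 1 and (F2) show that replacing $\tilde S$ by $S$, independent of $t$, changes $\mathbb E\Psi(\tilde X)$ by at most $Ce^{-cM}$.

For fixed $s$, Cauchy's estimate bounds the degree-$j$ Taylor remainder of $z\mapsto\Psi(x(s,z))$ by $C(2\sigma|z|)^{j+1}e^{C\sigma^2|z|^2}$. The Taylor polynomial has the same mean under $z$ and under $u(t)$. Hence

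$$
\|\mathbb E\Psi(X)-\mathbb E\Psi(\tilde X)\|\le(C\sigma\sqrt j)^{j+1}+Ce^{-cM}.
$$

By (3), $\log n_\beta\ge(2-o(1))j\ell$. Letting $\varepsilon\downarrow0$ and using $\ell=\frac12\log(1/\lambda)$ proves the lower bound.

### C.2 Upper bound

**Step 1 (two polynomials).** Let $\bar\xi=\xi(\theta(1))$, and let $Q_*$ be a constant multiple of $\xi(\bar\xi-\xi)Q_1$. The function

$$
\gamma(s)=|DQ_*(\theta(s))AG(s)|
$$

is Lipschitz and vanishes at both ends. By (A3) it is not identically zero, and we choose the multiple so that $\max\gamma=1$.

Choose $0<\xi_0<\xi_1<\bar\xi$ so that $\chi=(\xi-\xi_0)(\xi_1-\xi)$ satisfies $\chi(\theta(s))\ge c$ whenever $\gamma(s)\ge1/2$. Set

$$
q=\Bigl\lceil\frac{(1+\varepsilon)\ell}{2\beta}\Bigr\rceil,\qquad k=\lfloor\varepsilon q\rfloor,\qquad \Phi=Q_*/\sigma,
$$

$$
T_0=H_q(\Phi)^2,\qquad T_1=\chi\,(\Phi/\sqrt q)^{2k}\,T_0.
$$

Since $J(2+3\delta)=O(\delta^{3/2})$, we can fix $\delta>0$ so that the numbers $v_i=2+i\delta$ satisfy

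$$
2\varepsilon\log(v_3/v_2)>J(v_3). \tag{5}
$$

**Step 2 (their true means).** Because $Q_*$ vanishes on $\theta$, we have $|\Phi(X)|\le C(1+|z|)^C$. The event $|z|>q$ therefore contributes at most $e^{O(q\log q)-cq^2}=o(1)$ to either mean. On $|z|\le q$,

$$
\Phi(X)=\gamma(S)Z+O(\sigma q^2),
$$

where $Z$ is standard normal, independent of $S$, and $|Z|\le|z|$. On this event Cramér's inequality gives $T_0(X)\le Ce^{\gamma(S)^2Z^2/2}$. Thus

$$
\mathbb ET_0(X)\le Cq. \tag{6}
$$

Stages with $\gamma<1/2$ contribute at most $C(C'k/q)^k$ in absolute value to $\mathbb ET_1(X)$, where $C'$ is absolute. This is bounded when $\varepsilon$ is small. At the other stages, $\chi(X)\ge c$ on $|z|\le q$.

Consider the event that $\gamma(S)\ge1-1/q$, $Z\ge v_3\sqrt q+1$ and $|z|\le q$. It has probability at least $e^{-qv_3^2/2-o(q)}$ and forces $\Phi(X)\ge v_3\sqrt q$. Since $H_q^2$ increases beyond its largest zero, (F4) and (5) give

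$$
\mathbb ET_1(X)\ge v_3^{2k}e^{-qJ(v_3)-o(q)}-C\ge v_2^{2k}e^{cq}. \tag{7}
$$

**Step 3 (their null means).** Take any member of $\mathcal M_\beta$, and let $I=\{s:\chi(\vartheta(s))\ge0\}$. This is an interval by monotonicity. By (F3), the derivatives of $\vartheta$ through order $\beta$ are bounded. So $I$ has length at least $c$ and lies at distance at least $c$ from both ends, and the null stage density is at least $c$ on it.

Let $F=\max_I|Q_*\circ\vartheta|$, which is at most $C$. There are two cases.

- Suppose $F\le\sigma v_2\sqrt q$. Then $T_1(\tilde X)\le Cv_2^{2k}T_0(\tilde X)$, because $T_1\le0$ off $I$. By (6) and (7), the two null means cannot both be within one of the true means.
- Suppose $F>\sigma v_2\sqrt q$. By (F3), $|(Q_*\circ\vartheta)'|\le CF^{1-1/\beta}$ on $I$. So $|\Phi\circ\vartheta|\ge v_1\sqrt q$ on a subinterval of length at least $c\sigma^{1/\beta}$. By (F4), $\mathbb ET_0(\tilde X)\ge c\sigma^{1/\beta}e^{2q}\ge ce^{\varepsilon\ell/\beta}$, which exceeds the bound (6) by more than one.

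**Step 4 (cost).** Both polynomials have degree $O(q)$ and absolute coefficient sum at most $\sigma^{-2(q+k)}e^{O(q\log q)}$. Lemma 2 gives

$$
\log n_\beta\le4(q+k)\ell+O(\ell\log\ell)=\bigl(2(1+\varepsilon)^2+o(1)\bigr)\ell^2/\beta.
$$

Let $\varepsilon\downarrow0$. $\square$

## D Proof of Theorem 2

### D.1 Lower bound

Take $m=\lfloor\kappa\lambda^{-1/(2K+3)}\rfloor$, $M=Bm$ and $N=B'M^2$. The integers $B,B'$ are large constants. The constant $\kappa$ is small and is chosen last.

**Step 1 (a monotone tour).** Let $(z_\alpha,\pi_\alpha)$ be the product Gauss–Hermite rule with $m+1$ nodes per axis. Its nodes lie on $(m+1)^{K-1}$ parallel segments in a cube of side $O(\sqrt m)$. Traversing these segments in turn gives a periodic $u$ with $u(0)=0$, $|u'|\le Cm^{K-1/2}$, and $u(t_\alpha)=z_\alpha$ for some $t_\alpha\in(0,1)$.

For $\vartheta$ as in (2),

$$
|(\vartheta-\theta)'|\le C\sigma Nm^{K-1/2}\le CB'B^2\kappa^{K+3/2}.
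$$

So $\vartheta$ is monotone when $\kappa$ is small. Give mass $\pi_\alpha\omega_i(t_\alpha)$ to the point $\vartheta(s_i(t_\alpha))=x(s_i(t_\alpha),z_\alpha)$.

**Step 2 (approximate moments).** Let $T$ be a polynomial on $\mathbb R^R$ of degree at most $m$, and put $F_\alpha(s)=T(x(s,z_\alpha))$. Then $\mathbb ET(X)=\sum_\alpha\pi_\alpha\int F_\alpha p$. Let $I_0$ be the union of the middle halves of the shells, and set $\|T\|_*=\max_\alpha\sup_{I_0}|F_\alpha|$.

For $s\in I_0$, exactness of the rule shows that $z\mapsto T(x(s,z))$ has $L^2(\phi)$ norm at most $\|T\|_*$. By (F5),

$$
|T(\theta(s)+\sigma Ay)|\le e^{Cm}\|T\|_*\qquad\text{for complex }y=O(\sqrt m).
$$

On each shell, $T(\theta(s)+\sigma Ay)$ is a polynomial of degree $O(m)$ in $s$. By (F2), the bound extends with a larger $C$ to a fixed complex neighborhood of the shell.

Substitute $y=G(s)z_\alpha$ and use (F2) again. Each $F_\alpha$ is then uniformly within $\Delta\|T\|_*$ of an element of $\mathcal P_M$, where $\Delta=e^{Cm-cM}$ and $c,C$ do not depend on $B$. By Lemma 1, the discrete measure integrates $T$ with error at most $2\Delta\|T\|_*$.

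**Step 3 (exact moments).** Call an atom *inner* if its stage lies in $I_0$. For $B,B'$ large, applying (F1) to the approximating polynomials shows that $\|T\|_*$ is at most three times the maximum of $|T|$ over the inner atoms.

By Hahn–Banach, the integration error is represented by a signed measure on the inner atoms with total variation at most $6\Delta$. Each inner atom has mass at least $ce^{-Cm}/N$ by (F5), and this exceeds $6\Delta$ for $B$ large. Adding the signed measure therefore gives a member of $\mathcal M_0$ whose moments through degree $m$ equal those of $X$.

**Step 4 (closeness).** The null signal is bounded, $\mathbb E|X|^i\le(C+C\sigma\sqrt i)^i$, and $\sigma^2\le1/m$. Hence

$$
\|\mathbb E\Psi(X)-\mathbb E\Psi(\tilde X)\|^2\le\sum_{i>m}(C/i+C\sigma^2)^i\le m^{-cm}.
$$

Now (3) gives the lower bound.

### D.2 Upper bound

If $p(0+)>0$, take $r=4$. If $p$ is logit-normal, take $r=\lceil C'\ell^2\rceil$ with $C'$ large. Set

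$$
m=\bigl\lceil\Lambda(r^4/\lambda)^{1/(2K+3)}\bigr\rceil,\qquad h=(r/m)^2,
$$

where $\Lambda$ is a large constant. The constants below do not depend on $\Lambda$, although the $o(\cdot)$ terms may.

Write $\xi_s=\xi(\theta(s))$, whose derivative lies between $c$ and $C$, and let $\varpi=\Pr(\xi_S\le m^{-2})$. We have $\varpi\ge cm^{-2}$ in the first case and $\varpi\ge e^{-C\log^2m}$ in the second. In both cases,

$$
h\,8^{-r}\le C\varpi. \tag{8}
$$

**Step 1 (polynomial coordinates).** Define $\Phi=Q/\sigma$ and $\Phi_0=\xi-\mathbf 1^\top AQ$, and let $\mathcal E=\{|z|\le m^{2/3}\}$. Note that $\sigma\le m^{-5/2+o(1)}$. On $\mathcal E$, Taylor expansion and (A3) give the following at the point $x(s,z)$:

$$
\begin{aligned}
\Phi&=z+O(s|z|)+o(m^{-1/2}),\\
\partial_z\Phi&=I_K+O(s)+o(1),\\
\Phi_0&=(1+O(m^{-1}))\xi_s+o(m^{-2}).
\end{aligned} \tag{9}
$$

**Step 2 (localizing functions).** Write $\operatorname{sinc}t=\sin t/t$ and $\psi(a)=\operatorname{sinc}^r\sqrt{a/h}$. For $w\in\mathbb R^K$ with $|w|\le\sqrt m$, define the entire functions

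$$
F_w(a,y)=e^{-B_1ma}\,\psi(a)\,e^{w\cdot y/2-|w|^2/4}\prod_{k=1}^K\operatorname{sinc}^2\bigl(\sqrt m(y_k-w_k)\bigr),
$$

$$
W_w(a,y)=(a/h)^2+m|y-w|^2.
$$

We evaluate both at $(a,y)=(\Phi_0,\Phi)$. Then $F_w^2\phi(z)$ is a constant times

$$
\psi(\Phi_0)^2e^{\Xi}\prod_k\operatorname{sinc}^4\bigl(\sqrt m(\Phi_k-w_k)\bigr),\qquad
\Xi=-2B_1m\Phi_0+w\cdot(\Phi-z)-\tfrac12|z-w|^2.
$$

By (9) and $|z|\le|z-w|+\sqrt m$, we have $w\cdot(\Phi-z)\le\frac12|z-w|^2+Cms+o(1)$. Fix $B_1$ so that $\Xi\le-ms+o(1)$ on $\mathcal E$. Then, uniformly in $s$,

$$
\int_{\mathcal E}e^\Xi\bigl(1+m|\Phi-w|^2\bigr)\prod_k\operatorname{sinc}^4\bigl(\sqrt m(\Phi_k-w_k)\bigr)\,dz\le Cm^{-K/2}. \tag{10}
$$

For $s$ below a small constant, (10) follows by changing variables from $z$ to $\Phi$. For larger $s$ it follows from the factor $e^{-ms}$.

**Step 3 (concentration near the origin).** Put

$$
U(s)=\mathbb E[F_w^21_{\mathcal E}\mid S=s],\qquad V(s)=\mathbb E[F_w^2W_w1_{\mathcal E}\mid S=s].
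$$

First suppose $\xi_s\le9h$. Then $\Phi_0-\xi_s=o(m^{-2})$. Since $9.5<\pi^2$, we have $|(\log\psi)'|\le Cr/h\le Cm^2$ on $[-h,9.5h]$. Hence $\psi(\Phi_0)=(1+o(1))\psi(\xi_s)$. On $|z-w|\le m^{-1/2}$, we also have $\Xi=o(1)$, and the factors $\operatorname{sinc}^4$ are bounded below. Together with (10), this gives

$$
U(s)\ge cm^{-K/2}\psi(\xi_s)^2,\qquad V(s)\le Cm^{-K/2}\psi(\xi_s)^2.
$$

Moreover $\psi\ge c$ on $[0,m^{-2}]$, so $\int Up\ge cm^{-K/2}\varpi$.

Next suppose $\xi_s>9h$. Then $\Phi_0\ge8\xi_s/9$, and (10) gives $V(s)\le Cm^{-K/2}(8\xi_s/(9h))^{2-r}$. These stages contribute at most $Cm^{-K/2}h\,8^{-r}$ to $\int Vp$.

By (8), $\int Vp\le C\int Up$. So for a large constant $B_2$,

$$
\mathbb E\bigl[F_w^2(B_2-W_w)1_{\mathcal E}\bigr]\ge m^{-K/2}\varpi\ge2e^{-m}. \tag{11}
$$

**Step 4 (truncation).** In the complex variables $\zeta=(a,y/\sqrt m)$, we have $|F_w|\le e^{Cm(1+|\zeta|)}$. Let $P_w$ be its Taylor polynomial of degree $B_3m$. Cauchy's estimate gives $|F_w-P_w|\le2^{-B_3m}e^{Cm(1+2|\zeta|)}$.

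On $\mathcal E$ we have $|\zeta|\le C(1+|z|/\sqrt m)$. Since $\mathbb Ee^{C\sqrt m|z|}\le e^{O(m)}$, replacing $F_w$ by $P_w$ changes the left side of (11) by $o(e^{-m})$ when $B_3$ is large.

As a polynomial in $x$,

$$
T_w=P_w(\Phi_0,\Phi)^2\bigl(B_2-W_w(\Phi_0,\Phi)\bigr)
$$

has degree $O(m)$ and absolute coefficient sum $m^{O(m)}$, because $1/\sigma\le m^C$. By Cauchy–Schwarz, the complement of $\mathcal E$ contributes at most $m^{O(m)}e^{-cm^{4/3}}$ to its mean. Therefore $\mathbb ET_w(X)\ge e^{-m}$ for every $|w|\le\sqrt m$.

**Step 5 (a monotone curve is too short).** Suppose a member of $\mathcal M_0$ had $\mathbb ET_w(\tilde X)>0$ for all such $w$. For each $w$, its curve would then contain a point $x_w$ with $W_w<B_2$.

Restrict $w$ to the lattice $3\sqrt{B_2/m}\,\mathbb Z^K$ and to the half-space $\mathbf 1^\top Aw\le0$. At least $cm^K$ values remain. For these,

$$
0\le\xi(x_w)=\Phi_0(x_w)+\sigma\mathbf 1^\top A\Phi(x_w)\le Ch+C\sigma m^{-1/2}\le Ch.
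$$

Distinct values $w,w'$ satisfy $|Q(x_w)-Q(x_{w'})|\ge\sigma\sqrt{B_2/m}$. The map $Q$ is Lipschitz on the box between the endpoints. Along a monotone curve, $\ell_1$ distance equals the difference in $\xi$. So the numbers $\xi(x_w)$ are $c\sigma m^{-1/2}$-separated in $[0,Ch]$, which forces

$$
\sigma m^{K+3/2}\le Cr^2.
$$

The definition of $m$ gives $\sigma m^{K+3/2}\ge\Lambda^{K+3/2}r^2$, a contradiction for $\Lambda$ large.

Every null model therefore has some $w$ with $\mathbb ET_w(\tilde X)\le0$. Lemma 2, applied to $e^mT_w$, gives $\log n_0\le Cm\log m$. Substituting the two values of $r$ proves both upper bounds. $\square$
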